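\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bkt}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}

\title{Contextual Recommendations and Cutting Planes\\ via the Average Perturbed Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual recommendation, a learner suggests actions to a user with a hidden linear utility on $\R^d$, and observes only which action the user likes best. Gollapudi et al.\ (2021) proved that regret $O(d\log T)$ and regret $\exp(O(d\log d))$ are achievable, both for this problem and for a cutting-plane problem to which it reduces.

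We give a short proof of a bound that implies both. Querying the average of a perturbed leader has cutting-plane regret at most $4d$, and hence recommendation regret at most $8d$, for every horizon. Bounds of this order, and better ones, are already known, so the contribution is the proof. It shows that a single potential never increases, using the triangle inequality and the fact that $e\le 3$. It needs no volume estimates, no matrices and no decomposition into scales.
\end{abstract}

\section{Introduction}

A booking site shows a traveler one suggested flight for each trip. Flights differ in price, duration and number of stops, and the site does not know how the traveler weighs these features. It never receives a rating, but it does see which flight is booked in the end. How much utility must its suggestions lose while it learns?

Gollapudi, Guruganesh, Kollias, Manurangsi, Paes Leme and Schneider~\cite{GGKMPS} call this problem \emph{contextual recommendation}. The user's preferences are an unknown vector $w^*\in\R^d$. In each of $T$ rounds the learner picks an action $x_t$ from a set $\X_t\subseteq\R^d$, and is then shown an action $x_t^*\in\X_t$ that maximizes $\bkt{x}{w^*}$. Its regret is
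\begin{equation}\label{eq:reg}
\Reg=\sum_{t=1}^T\bkt{x_t^*-x_t}{w^*}.
\end{equation}
The main theorem of~\cite{GGKMPS} is that efficient algorithms achieve regret $O(d\log T)$ and regret $\exp(O(d\log d))$. In this paper we derive both guarantees from one algorithm and one short potential argument.

\subsection{Cutting planes with low regret}

The geometric core of the problem is a game against a separation oracle. The learner names a point $p_t$. Having seen it, the oracle names a direction $v_t$ with $\bkt{w^*-p_t}{v_t}\ge0$. The learner is charged
\begin{equation}\label{eq:cpreg}
\Reg'=\sum_{t=1}^T\bkt{w^*-p_t}{v_t}.
\end{equation}
For unit vectors $v_t$, this adds up the distances from $w^*$ to the cuts. The difficulty is that one query has to serve for every direction, although the uncertainty about $w^*$ may have very different sizes in different directions.

\subsection{Our results and techniques}

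\begin{theorem}\label{thm:main}
Suppose that $w^*$ and all actions lie in the unit ball of $\R^d$. For every horizon $T$:
\begin{enumerate}
\item A deterministic cutting-plane algorithm, whose queries lie in the unit ball, has regret at most $4d$ against every strong separation oracle.
\item A deterministic algorithm for contextual recommendation has regret at most $8d$.
\item Randomized versions of these algorithms run in time $\poly(d,T)$ and have expected regret at most $4d+4$ and $8d+8$. The second also performs one linear optimization over $\X_t$ per round.
\end{enumerate}
\end{theorem}

This gives the regret guarantees of Theorems 4.2 and 4.4 of~\cite{GGKMPS} simultaneously and in the same model. We obtain them with a different query rule, and make no claim about the two particular rules analyzed there.

The algorithm keeps a score for every point of the ball. A point on the correct side of a cut gains its distance to the cut. A point on the wrong side loses \emph{three times} that distance. The score of $w^*$ is therefore exactly the regret. We add a random linear function to the scores, call the best point the \emph{leader}, and query the average position of the leader.

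Our potential is the expected perturbed score of the leader. It starts at $4d$ and is never smaller than the regret. To see why it should not increase, take any hyperplane through the query. Since the query is a mean, the leader's expected excursions to the two sides of the hyperplane are equal, so its expected loss is three times its expected gain. The leader also moves in response to the cut. However, this move can be accounted for by translating the noise, which distorts the ratio of loss to gain by a factor of at most $e<3$. The size of the excursions plays no role in this comparison, and so we never have to track it.

\subsection{Related work}

The problem is also known as online inverse linear optimization. B\"armann et al.~\cite{BPS} proved regret $O(\sqrt T)$, and Besbes et al.~\cite{BFL} proved $O(d^4\log T)$. The proofs in~\cite{GGKMPS} follow the volumes of neighborhoods of the set of points consistent with the feedback. They use an approximate Gr\"unbaum theorem for the logarithmic bound, and John's theorem with a sum over scales for the horizon-free bound. Sakaue et al.~\cite{STBO} and Sakaue~\cite{SakSOP} reproved the logarithmic bound with the online Newton step and a second-order perceptron, respectively. Both rest on a log-determinant potential, which grows with $T$.

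An $O(d)$ bound first appeared in a preprint of Dewasurendra~\cite{Dew} (since withdrawn, according to~\cite{Zhou}), through an inefficient vote over covers at all scales. The closest result to ours, and the simplest earlier proof we know that implies both bounds of~\cite{GGKMPS}, is the $O(d)$ bound of Cai et al.~\cite{Cai}. They couple two potentials: the distance to $w^*$ in a changing metric $H_t$, and $\mathrm{tr}(H_t^{-1/2})$. The second is controlled with the Sherman--Morrison formula, Klein's trace inequality and Jensen's inequality on the spectrum. An induction then verifies the precondition under which the first contracts. Our proof needs none of these steps. The optimal rate $O(\sqrt d)$ has been reached by longer arguments, based on multiscale matrix weights~\cite{SakMW} or on revoking metric updates~\cite{Gupta,SakSL,Zhou}. We do not match that rate, nor the deterministic $O(d^2)$ time per round of~\cite{Cai,Zhou}.

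Our tools are classical. Following the perturbed leader is due to Hannan~\cite{Hannan} and to Kalai and Vempala~\cite{KV}, who used the fact that a shift of exponential noise changes expectations by a bounded factor. The rotation-invariant noise below is familiar from differential privacy~\cite{CMS}, whose connection to small-loss regret is developed in~\cite{AJLMT}. The expected maximum serves as a potential in~\cite{ALST}, and the average maximizer is a relative of Sellke's functional Steiner point~\cite{Sellke}. Querying a mean in order to balance every cut is also the idea behind the density updates of Paes Leme et al.~\cite{PPS}, whose bound is logarithmic in $T$. Finally, the quantity $\min\{r,3r\}=2r-|r|$ occurs in the analyses of corrupted feedback in~\cite{Cai,SakSL}. To our knowledge, the new steps are to use this quantity as the score of a perturbed leader, and to compare two shifts of the noise as in Lemma~\ref{lem:step}.

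\section{Model and preliminaries}

Let $\B$ be the closed Euclidean unit ball of $\R^d$. In both problems below, $w^*\in\B$ is fixed and hidden. As in~\cite{GGKMPS}, a randomized learner is judged by its expected regret. We write $[x]_+=\max\{x,0\}$ and $[x]_-=\max\{-x,0\}$, so that $x=[x]_+-[x]_-$.

\paragraph{Contextual recommendation.} In round $t$ an adaptive adversary presents a nonempty set $\X_t\subseteq\B$, taken to be compact so that best actions exist. The learner chooses $x_t\in\X_t$, and the adversary reveals any maximizer $x_t^*$ of $\bkt{x}{w^*}$ over $\X_t$. The regret is~\eqref{eq:reg}.

\paragraph{Cutting-plane algorithms.} In round $t$ the learner chooses $p_t\in\B$, and the oracle replies with any $v_t\in\B$ such that $\bkt{w^*-p_t}{v_t}\ge0$. The oracle is \emph{strong}, meaning that $v_t$ may depend on $p_t$. The regret is~\eqref{eq:cpreg}. In~\cite{GGKMPS} the replies are unit vectors; allowing shorter ones only gives the oracle more freedom.

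\subsection{Exponential noise}

Throughout, $Z$ is a random vector in $\R^d$ with density proportional to $e^{-\norm z/4}$. We write $\E_Z$ for the expectation over $Z$ alone, with the history of play held fixed.

\begin{lemma}\label{lem:noise}
We have $\E_Z Z=0$ and $\E_Z\norm Z=4d$. If $f\ge0$ is measurable and $\norm u\le a$, then
\[
e^{-a/4}\,\E_Z f(Z)\;\le\;\E_Z f(Z+u)\;\le\;e^{a/4}\,\E_Z f(Z).
\]
\end{lemma}

\begin{proof}
The density of $\norm Z$ is proportional to $s^{d-1}e^{-s/4}$. This is the law of a sum of $d$ independent exponential variables of mean $4$, so $\E_Z\norm Z=4d$. By symmetry, $\E_Z Z=0$. The ratio of the densities of $Z+u$ and $Z$ at $z$ is $e^{(\norm z-\norm{z-u})/4}$, which lies in $[e^{-a/4},e^{a/4}]$ by the triangle inequality.
\end{proof}

\section{From Cutting Planes to Recommendations}

We first recall the reduction of Gollapudi et al.~\cite[Theorem 3.1]{GGKMPS}, with its proof.

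\begin{theorem}\label{thm:reduction}
A cutting-plane algorithm with (expected) regret at most $\rho$ yields an algorithm for contextual recommendation with (expected) regret at most $2\rho$.
\end{theorem}

\begin{proof}
Given the query $p_t$, recommend an $x_t\in\X_t$ that maximizes $\bkt{x}{p_t}$. Answer the query with $v_t=(x_t^*-x_t)/2\in\B$. The choice of $x_t$ gives $\bkt{p_t}{v_t}\le0$, so
\[
\bkt{w^*-p_t}{v_t}\;\ge\;\tfrac12\bkt{x_t^*-x_t}{w^*}\;\ge\;0 .
\]
Thus the answer is legal, and summing over $t$ gives $\Reg\le2\,\Reg'$.
\end{proof}

\section{Cutting Through the Average Perturbed Leader}

In this section we prove the cutting-plane statements of Theorem~\ref{thm:main}. The statements about recommendation then follow from Theorem~\ref{thm:reduction}.

\subsection{A \texorpdfstring{$4d$}{4d}-regret cutting-plane algorithm}

Let $r_t(w)=\bkt{w-p_t}{v_t}$. The \emph{score} of a point $w$ at the start of round $t$ is
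\[
S_t(w)=\sum_{s<t}\min\{r_s(w),\,3r_s(w)\}.
\]
For $z\in\R^d$, let
\[
F_t(z)=\max_{w\in\B}\,\bigl\{S_t(w)+\bkt zw\bigr\},
\]
and let the \emph{leader} $W_t(z)$ be a point attaining this maximum. (We break ties lexicographically, so that $W_t$ is measurable.) The \emph{average leader} and the \emph{potential} are
\[
m_t=\E_Z W_t(Z)\in\B
\qquad\text{and}\qquad
\Phi_t=\E_Z F_t(Z).
\]
Both are determined by the rounds before $t$. The next lemma shows that no cut through $m_t$ can raise the potential.

\begin{lemma}\label{lem:step}
For every query $p_t\in\B$ and every reply $v_t\in\B$,
\[
\Phi_{t+1}-\Phi_t\;\le\;e^{1/4}\,\bkt{m_t-p_t}{v_t}.
\]
\end{lemma}

\begin{proof}
Write $\xi(z)=r_t(W_t(z))$, and let $a\in\{1,3\}$. For every $w$ we have
\[
S_{t+1}(w)+\bkt zw\;\le\;S_t(w)+\bkt zw+a\,r_t(w).
\]
The right side differs from $S_t(w)+\bkt{z+av_t}{w}$ by a constant, so it is maximized over $\B$ at $w=W_t(z+av_t)$. At that point its first two terms add up to at most $F_t(z)$, and its last term is $a\,\xi(z+av_t)$. Hence
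\begin{equation}\label{eq:shift}
F_{t+1}(z)-F_t(z)\;\le\;a\,\xi(z+av_t).
\end{equation}
Use~\eqref{eq:shift} with $a=3$ if $\xi(z+3v_t)<0$, and with $a=1$ otherwise. In both cases we get
\[
F_{t+1}(z)-F_t(z)\;\le\;[\xi(z+v_t)]_+-3\,[\xi(z+3v_t)]_- .
\]
Now take expectations, and remove the two shifts with Lemma~\ref{lem:noise}. Since $3e^{-3/4}\ge e^{1/4}$,
\[
\Phi_{t+1}-\Phi_t\;\le\;e^{1/4}\,\E_Z[\xi(Z)]_+-3e^{-3/4}\,\E_Z[\xi(Z)]_-\;\le\;e^{1/4}\,\E_Z\,\xi(Z).
\]
Finally, $\E_Z\,\xi(Z)=\bkt{m_t-p_t}{v_t}$ by linearity.
\end{proof}

The regret bound follows at once.

\begin{theorem}\label{thm:4d}
Querying $p_t=m_t$ in every round gives regret at most $4d$.
\end{theorem}

\begin{proof}
The oracle guarantees $r_t(w^*)\ge0$ for all $t$, so $S_{T+1}(w^*)=\Reg'$. By Lemma~\ref{lem:step} the potential never increases. Since $\E_Z Z=0$ and $F_1(z)=\norm z$,
\[
\Reg'=\E_Z\bigl[S_{T+1}(w^*)+\bkt Z{w^*}\bigr]\;\le\;\Phi_{T+1}\;\le\;\Phi_1=\E_Z\norm Z=4d. \qedhere
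\]
\end{proof}

\subsection{A polynomial-time implementation}

The score is concave, so finding a leader is a convex program, and the average can be estimated by sampling. We count arithmetic operations on reals, including square roots, and charge unit cost for a Gaussian or exponential sample. A sample of $Z$ then costs $O(d)$: multiply a uniformly random direction by a sum of $d$ exponentials.

We use the textbook guarantee for the projected subgradient method~\cite[Theorem 3.2]{Bubeck}. For a concave $L$-Lipschitz function on $\R^d$, $n$ steps of this deterministic method produce a point of $\B$ whose value is within $L/\sqrt n$ of the maximum over $\B$.

\begin{theorem}\label{thm:efficient}
There is a randomized cutting-plane algorithm that takes time $\poly(d,t)$ in round $t$ and has expected regret at most $4d+4$.
\end{theorem}

\begin{proof}
\emph{Approximate leaders.} Given $z$, we compute a point $\widetilde W_t(z)\in\B$ that maximizes $S_t(w)+\bkt zw$ to within $t^{-2}$. The score $S_t$ is $3t$-Lipschitz, and a supergradient costs $O(td)$. So if $\norm z\le5t^4$, the subgradient method takes time $\poly(d,t)$. If $\norm z>5t^4$, we return $u=z/\norm z$. Indeed, $\bkt u{u-w}\ge\norm{u-w}^2/2$ for $w\in\B$, so the objective at $w$ exceeds the objective at $u$ by at most
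\[
3t\norm{u-w}-\tfrac12\norm z\,\norm{u-w}^2\;\le\;\frac{9t^2}{2\norm z}\;\le\;t^{-2}.
\]

\emph{The algorithm and its regret.} Let $p_t\in\B$ be the average of $\widetilde W_t$ over $t^4$ fresh independent samples of $Z$, and let $\widetilde m_t=\E_Z\widetilde W_t(Z)$. Conditioned on the past, $\E\norm{\widetilde m_t-p_t}^2\le t^{-4}$, and therefore $\E\norm{\widetilde m_t-p_t}\le t^{-2}$.

The proof of Lemma~\ref{lem:step} uses the optimality of $W_t$ only to obtain~\eqref{eq:shift}. With $\widetilde W_t$ in its place, \eqref{eq:shift} holds with $t^{-2}$ added to the right side. So, whichever $v_t$ the oracle picks after seeing $p_t$,
\[
\Phi_{t+1}-\Phi_t\;\le\;t^{-2}+e^{1/4}\norm{\widetilde m_t-p_t}.
\]
As before, $\Reg'\le\Phi_{T+1}$ and $\Phi_1=4d$. Summing over $t$ and taking expectations gives
\[
\E[\Reg']\;\le\;4d+(1+e^{1/4})\,\frac{\pi^2}{6}\;\le\;4d+4. \qedhere
\]
\end{proof}

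This completes the proof of Theorem~\ref{thm:main}.

\section{List and Local Contextual Recommendation}

The remaining upper bounds of~\cite{GGKMPS} follow as well. Their \emph{weak} oracle commits to $\pm v_t$ before the query, and so is a special case of a strong oracle. Theorem~\ref{thm:4d} therefore implies their $\poly(d)$ bound for weak oracles. In \emph{list} contextual recommendation, the learner offers several actions and is credited with the best of them. They obtain regret $O(d^2\log d)$ with lists of size $\poly(d)$, and Theorem~\ref{thm:main} gives regret $8d$ with lists of size one.

In \emph{local} contextual recommendation, the learner again offers a list, but the feedback is only some $y_t\in\X_t$ that is at least as good as every listed action. We use the random lists of~\cite[Theorem 6.1]{GGKMPS}.

\begin{theorem}
Suppose that $|\X_t|\le A$ for all $t$, and let $2\le H\le A$. Then lists of size at most $H$ suffice for expected regret at most $8dA/(H-1)$ in local contextual recommendation.
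\end{theorem}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:4d}, and choose $x_t$ as in Theorem~\ref{thm:reduction}. Offer $x_t$ together with a uniformly random subset of $\X_t$ of size $\min\{H-1,|\X_t|\}$, and answer the query with $v_t=(y_t-x_t)/2$. Since $\bkt{y_t-x_t}{w^*}\ge0$, the proof of Theorem~\ref{thm:reduction} gives $\sum_t\bkt{y_t-x_t}{w^*}\le8d$ on every run.

Conditioned on the past and on $\X_t$, the list contains an optimal action with probability at least $(H-1)/A$, and in that case $y_t$ is optimal. Hence
\[
\E\bkt{y_t-x_t}{w^*}\;\ge\;\frac{H-1}{A}\,\E\bkt{x_t^*-x_t}{w^*}.
\]
Summing over $t$ proves the claim.
\end{proof}

\end{document}
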